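# Common Lyapunov Functions for Markov Control Processes with Geometrically Ergodic Randomized Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov control processes on Borel spaces, with compact action sets and a transition law that is strongly continuous in the action. We prove the following. (i) Fix an increasing sequence of sets that covers the state space. The best rate of geometric drift toward these sets that one function can achieve for all actions equals the best rate of the worst randomized stationary policy, and a worst policy exists. No irreducibility or recurrence is assumed. (ii) If each randomized stationary policy is geometrically ergodic in total variation, at a rate of its own, then all of them are $W$-geometrically ergodic for a single, everywhere finite Lyapunov function $W$. The constants are uniform too if the state space is countable, or if there are transition densities that are $L^1$-continuous in the action. (iii) Under the ergodicity hypothesis in (ii), every bounded cost that is lower semicontinuous in the action admits a canonical policy that is sample-path optimal and has the least limiting average variance among the optimal deterministic stationary policies. The same holds for unbounded costs under a discounted moment condition of order greater than two.

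**Key words.** Markov control processes, geometric ergodicity, converse Lyapunov theorem, canonical policies, sample-path average cost, average variance.

**AMS subject classification.** 93E20, 90C40, 60J05.

## 1 Introduction

Much of the average cost theory of Markov control processes (MCPs) rests on one hypothesis: the chains induced by the stationary policies are $W$-geometrically ergodic, all with the *same* weight $W$ and the *same* constants [5, 11, 15, 16]. Hernández-Lerma, Vega-Amaya and Carrasco [17] use it to obtain sample-path optimal policies with minimal limiting average variance, extending the finite-state work of Mandl [21]. Their formulation separates a policy-by-policy drift condition from the requirement that the constants be uniform, and they close by discussing other ways to secure uniformity. This raises a basic question. What do such hypotheses really ask of a model, beyond the geometric ergodicity of each stationary policy?

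For a single chain, geometric ergodicity is equivalent to the existence of a Lyapunov function [18, 22, 24]; see [9] for a recent account. For controlled chains, the converse theorems we know start from a condition that already ties the policies together. On denumerable spaces, Dekker, Hordijk and Spieksma [5] relate *uniform* geometric ergodicity to *uniform* geometric recurrence. Cavazos-Cadena and Hernández-Lerma [4] relate Hordijk's Lyapunov condition to the continuity of the invariant distribution in the policy. Estimates for families of chains, such as [10], take a common drift function as given. Whether stability of each policy forces uniform stability was asked in [3], and was studied for nondegenerate diffusions in [2]. For chains, positive recurrence of each policy does not even guarantee an optimal stationary policy [8].

We answer the question under the usual compactness and continuity conditions, with three results.

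(i) A minimax theorem identifies the best common drift rate with the drift rate of one randomized stationary policy (Theorem 3.3).

(ii) Geometric ergodicity of each randomized stationary policy yields a common Lyapunov function (Theorem 3.5). For countable models, and for models with $L^1$-continuous densities, it also yields uniform constants (Theorem 3.7).

(iii) With a moment condition on the cost, this qualitative hypothesis gives the optimality results of [17], even in models where uniform constants do not exist (Corollary 3.9).

The main difficulty is that the policies need not share an atom, a minorizing kernel or an irreducibility measure, so no common regeneration structure is available. We use instead the entropy representation of growth rates, due to Donsker and Varadhan [7] and applied to control by Anantharam and Borkar [1]; for growth rates in finite models see [25]. The new step combines infinitely many slowly returning nonstationary policies, started at different states, into one stationary policy with no loss in the exponential rate.

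## 2 The model and the average cost criteria

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model as in [14]. The spaces $\mathbf X$ and $\mathbf A$ are Borel, and so is $\mathbf K:=\{(x,a):a\in A(x)\}$. We write $\Pi$ for the class of all policies and $\Phi$ for the *randomized stationary* ones, that is, the stochastic kernels $\varphi$ with $\varphi(A(x)|x)=1$. The deterministic stationary policies form the subclass $\mathbf F$. Put $\mu(u):=\int u\,d\mu$ and

$$Qu(x,a):=\int u(y)Q(dy|x,a),\quad Q_\varphi(\cdot|x):=\int Q(\cdot|x,a)\varphi(da|x),\quad Tu(x):=\sup_{a\in A(x)}Qu(x,a).$$

For a function $v$ on $\mathbf K$ and $f\in\mathbf F$, let $v_f(x):=v(x,f(x))$.

A *weight* is a measurable function $W:\mathbf X\to[1,\infty)$. Thus weights are finite everywhere. The space $B_W$ consists of the measurable $u$ with $\|u\|_W:=\sup|u|/W<\infty$. For a signed measure, $\|\mu\|_W:=|\mu|(W)$ and $\|\mu\|:=|\mu|(\mathbf X)$.

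The $n$-stage cost, the expected average cost (EAC) and the limiting average variance are

$$J_n^0:=\sum_{t<n}C(x_t,a_t),\quad J(\pi,x):=\limsup_n\frac1nE_x^\pi J_n^0,\quad \sigma^2(f,x):=\limsup_n\frac1n\mathrm{Var}_x^f(J_n^0).$$

**Definition 2.1.** (a) A policy is *EAC-optimal* if it minimizes $J(\cdot,x)$ over $\Pi$ for every $x$. The EAC-optimal members of $\mathbf F$ form the class $\mathbf F_{eac}$.

(b) A policy $\pi^*$ is *sample-path optimal* if there is a constant $\rho$ such that, for every $x$ and $\pi\in\Pi$, we have $J_n^0/n\to\rho$ $P_x^{\pi^*}$-a.s. and $\liminf J_n^0/n\ge\rho$ $P_x^\pi$-a.s.

(c) A constant $\rho_*$, a measurable function $h_*$ and a policy $f_*\in\mathbf F$ form a *canonical triplet* if

$$\rho_*+h_*(x)=\min_{a\in A(x)}[C(x,a)+Qh_*(x,a)]=C_{f_*}(x)+Q_{f_*}h_*(x)\qquad\forall x.\tag{1}$$

## 3 Main results

The following assumption is in force throughout the paper.

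**Assumption 3.1.** For every $x$, the set $A(x)$ is nonempty and compact, and $Qu(x,\cdot)$ is continuous whenever $u$ is bounded and measurable.

**Definition 3.2.** Fix Borel sets $K_1\subset K_2\subset\cdots$ with union $\mathbf X$. For $\varphi\in\Phi$, let $\beta(\varphi)$ be the infimum of the $\beta>0$ such that

$$Q_\varphi V\le(\beta+b\,\mathbf I_{K_j})V\tag{2}$$

for some weight $V$, some $b\ge0$ and some $j$. Define $\beta_*$ in the same way, with $T$ in place of $Q_\varphi$.

Inequality (2) is the multiplicative form of geometric drift [20]. When the sets $K_j$ are finite, it is equivalent to the usual condition $Q_\varphi V\le\beta V+b\,\mathbf I_{K_j}$.

**Theorem 3.3.** *Under Assumption 3.1, for any such sequence $\{K_j\}$,*

$$\beta_*=\max_{\varphi\in\Phi}\beta(\varphi),$$

*and the maximum is attained. In particular, if $\beta(\varphi)<1$ for each $\varphi\in\Phi$, then $\beta_*<1$.*

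Our stability hypothesis mentions no Lyapunov function and no relation between different policies.

**Assumption 3.4.** For each $\varphi\in\Phi$ there are a probability measure $\mu_\varphi$ and a number $\gamma_\varphi\in(0,1)$ such that

$$\sup_n\gamma_\varphi^{-n}\|Q_\varphi^n(\cdot|x)-\mu_\varphi\|<\infty\qquad\forall x\in\mathbf X.$$

Call a weight $w$ *tempered* if $\sum_n\alpha^nQ_\varphi^nw(x)<\infty$ for all $\alpha\in(0,1)$, $\varphi\in\Phi$ and $x\in\mathbf X$. Bounded weights are tempered.

**Theorem 3.5.** *Under Assumption 3.1 the following are equivalent.*

*(a) Assumption 3.4 holds.*

*(b) Each $Q_\varphi$, $\varphi\in\Phi$, is irreducible and aperiodic. Moreover, there are a weight $W$ with $QW(x,\cdot)$ continuous for all $x$, constants $\beta<1$ and $b<\infty$, and a set $K_*$ that is petite for each $Q_\varphi$, such that*

$$QW(x,a)\le\beta W(x)+b\,\mathbf I_{K_*}(x)\qquad\forall(x,a)\in\mathbf K.\tag{3}$$

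*In that case, given a tempered weight $w$ and $p\in(0,1)$, one can take $W\ge w^p$.*

By [22, Theorem 16.0.1], part (b) gives, for each $\varphi\in\Phi$, constants $M_\varphi<\infty$ and $\gamma_\varphi<1$ such that

$$\|Q_\varphi^n(\cdot|x)-\mu_\varphi\|_W\le M_\varphi\gamma_\varphi^nW(x)\qquad\forall x,n.\tag{4}$$

**Definition 3.6.** A weight $W$ is *admissible* if $QW(x,\cdot)$ is continuous for all $x$, if $TW\le\beta W+b$ for some $\beta<1$ and $b<\infty$, and if each $f\in\mathbf F$ satisfies (4) with constants of its own.

The weight in Theorem 3.5 is admissible. So is the weight in [17, Assumptions 3.1 and 3.2]: apply the drift condition there to a policy that maximizes $QW$.

**Theorem 3.7.** *Let Assumption 3.1 hold and let $W$ be admissible. Suppose that all the $Q(\cdot|x,a)$ have densities with respect to one $\sigma$-finite measure, and that for each $x$ these densities are $L^1$-continuous in $a$. (This is automatic if $\mathbf X$ is countable.) Then there are $M<\infty$ and $\gamma<1$ such that every $\varphi\in\Phi$ satisfying (4) does so with the constants $M$ and $\gamma$.*

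For these models, therefore, Assumption 3.4 is equivalent to $W$-geometric ergodicity, uniformly over $\Phi$, for some weight $W$. In general uniform constants need not exist (Remark 7.2), but the optimality theory does not need them.

**Theorem 3.8.** *Let Assumption 3.1 hold and let $W$ be admissible. Suppose that $C(x,\cdot)$ is lower semicontinuous and that $|C(x,a)|^q\le rW(x)$ on $\mathbf K$, where $q\ge1$ and $r<\infty$.*

*(a) There is a canonical triplet with $|h_*|^q\in B_W$. The constant $\rho_*$ is the optimal EAC, and $h_*$ is unique in $B_W$ up to an additive constant.*

*(b) If $q>1$, then $\liminf J_n^0/n\ge\rho_*$ $P_x^\pi$-a.s. for all $\pi$ and $x$. A policy in $\mathbf F$ is sample-path optimal if and only if it is EAC-optimal.*

*(c) If $q\ge2$, there are a canonical policy $f_*$ and a constant $\sigma_*^2$ such that $\sigma^2(f_*,x)=\sigma_*^2\le\sigma^2(f,x)$ for all $f\in\mathbf F_{eac}$ and all $x$.*

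Taking $p$ close to $1$ in Theorem 3.5 gives the following.

**Corollary 3.9.** *Let Assumptions 3.1 and 3.4 hold, let $C(x,\cdot)$ be lower semicontinuous, and let $|C(x,a)|^q\le w(x)$ for a tempered weight $w$. If $q>1$, then (a) and (b) of Theorem 3.8 hold for a suitable admissible $W$ and a smaller exponent. If $q>2$, then (c) holds as well. In particular, all three hold when $C$ is bounded.*

## 4 Proof of Theorem 3.3

**Remark 4.1.** We shall use the following consequences of Assumption 3.1.

(a) A measurable function on $\mathbf K$ that is lower semicontinuous in $a$ is minimized by some $f\in\mathbf F$ [14, Appendix D]. So if $Qu$ is continuous in $a$, there is $g\in\mathbf F$ with $Q_gu=Tu$. We call $g$ *greedy* for $u$. Also, given $\psi_n\in\Phi$, there is $\chi\in\Phi$ such that $\chi(\cdot|x)$ is a weak cluster point of $\{\psi_n(\cdot|x)\}$ for every $x$. This is Schäl's selection theorem ([26], [14, Proposition D.7]), applied to the compact sets of probability measures on $A(x)$.

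(b) On nonnegative measurable functions, $T$ is monotone and countably subadditive. Let $N_n(K):=\sum_{t<n}\mathbf I_K(x_t)$. For $u\ge0$ and $\theta\ge0$, backward induction gives

$$(e^{-\theta\mathbf I_K}T)^nu(x)=\sup_\pi E_x^\pi\big[e^{-\theta N_n(K)}u(x_n)\big].\tag{5}$$

For bounded $u$ the supremum is attained by a deterministic Markov policy. Measurability and (5) for general $u$ follow by monotone convergence.

(c) Let $W\equiv1$ or let $W$ be admissible. For $u\in B_W$, both functions $Q(\|u\|_WW\pm u)$ are lower semicontinuous in $a$, so $Qu$ is continuous in $a$. If $\{u_k\}$ is bounded in $B_W$, then Dini's theorem applied to $Q(\sup_{i\ge k}u_i)(x,\cdot)$ gives

$$\limsup_kTu_k\le T(\limsup_ku_k).\tag{6}$$

(d) There are $f_i\in\mathbf F$ with $\{f_i(x)\}$ dense in $A(x)$ for all $x$ [19, Theorems 12.13 and 28.8]. The kernel $\bar Q:=\sum_{i\ge1}2^{-i}Q_{f_i}$ is that of a policy $\bar\varphi\in\Phi$, and $Q(\cdot|x,a)\ll\bar Q(\cdot|x)$ by continuity. By induction, $\bar Q^n(B|x)=0$ implies $T^n\mathbf I_B(x)=0$. Together with (6) and the Borel–Cantelli lemma, this shows that for fixed $x$ and $n$,

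$$T^n\mathbf I_B(x)\to0\quad\text{as}\quad\bar Q^n(B|x)\to0.\tag{7}$$

We denote by $q_\psi(x,y)$ a jointly measurable density of $Q_\psi(\cdot|x)$ with respect to $\bar Q(\cdot|x)$.

Clearly $\beta(\varphi)\le\beta_*\le1$ for all $\varphi$. We may thus assume that $\beta_*>0$. Put $c:=-\log\beta_*$. We must construct $\varphi_*\in\Phi$ with $\beta(\varphi_*)\ge e^{-c}$.

Let $\mathrm{Ent}$ denote relative entropy. For probability measures $\nu,\kappa$ and bounded measurable $F$,

$$\nu(F)\le\mathrm{Ent}(\nu|\kappa)+\log\kappa(e^F).\tag{8}$$

A *flow* is a pair $(\nu,\psi)$, where $\psi\in\Phi$ and $\nu$ is a probability measure on $\mathbf X\times\mathbf X$ with marginals $\nu^1,\nu^2$. Its entropy is

$$H(\nu,\psi):=\mathrm{Ent}(\nu\,|\,\nu^1\otimes Q_\psi).$$

The flow is *$(z,n)$-anchored* if $\nu^1\le\nu^2+\delta_z/n$. The *mixture* of finitely many flows $(\nu_i,\psi_i)$ with convex weights $t_i$ is given by

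$$\nu:=\sum t_i\nu_i,\qquad\psi(\cdot|x):=\sum t_i\frac{d\nu_i^1}{d\nu^1}(x)\,\psi_i(\cdot|x),$$

with the densities chosen so that $\psi\in\Phi$. Then $\nu^1\otimes Q_\psi=\sum t_i\,\nu_i^1\otimes Q_{\psi_i}$. Since relative entropy is jointly convex, $H(\nu,\psi)\le\sum t_iH(\nu_i,\psi_i)$.

**Lemma 4.2.** *Let $V$ be a weight with $Q_\varphi V\le\beta e^{k\mathbf I_K}V$, where $k\ge0$. If $(\nu,\varphi)$ is $(z,n)$-anchored, then*

$$H(\nu,\varphi)+k\nu^1(K)\ge-\log\beta-\tfrac1n\log V(z).$$

*Proof.* Let $V_L:=\min(V,L)$ with $L\ge1$, and let $F(x,y):=\log[V_L(y)/V_L(x)]-k\mathbf I_K(x)$. Anchoring gives $\nu(F)\ge-\frac1n\log V(z)-k\nu^1(K)$. The function $e^{-k\mathbf I_K}Q_\varphi V_L/V_L$ is at most $\beta$ on $\{V\le L\}$ and at most $1$ elsewhere. Hence $(\nu^1\otimes Q_\varphi)(e^F)\le\beta+\nu^1(V>L)$. Apply (8) and let $L\to\infty$. $\square$

**Lemma 4.3.** *For each $k\ge1$ there is a state $z_k$ such that, for every $n$, some $(z_k,n)$-anchored flow satisfies*

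$$H(\nu,\psi)+k\nu^1(K_k)\le c+1/k.\tag{9}$$

*Proof.* Let $S:=e^{-k\mathbf I_{K_k}}T$. There is $z_k$ such that $S^n1(z_k)\ge e^{-n(c+1/k)}$ for infinitely many $n$. Otherwise, with $\beta:=e^{-c-1/(2k)}$, the function $V:=\sum_{n\ge0}\beta^{-n}S^n1$ would be a weight with $SV\le\beta V$. This is impossible because $\beta<\beta_*$.

Take such an $n$. Let $P$ be the law of $(x_0,\dots,x_n)$, started at $z_k$, under a Markov policy $(g_0,\dots,g_{n-1})$ that attains $S^n1(z_k)$ in (5). Let $\tilde P$ have density proportional to $e^{-kN_n(K_k)}$ with respect to $P$. Then

$$\mathrm{Ent}(\tilde P|P)+k\tilde EN_n(K_k)=-\log S^n1(z_k)\le n(c+1/k).$$

The law $\tilde P$ is Markov. If $\nu_t$ is the law of $(x_t,x_{t+1})$ under $\tilde P$, the chain rule gives $\mathrm{Ent}(\tilde P|P)=\sum_{t<n}H(\nu_t,g_t)$. So the uniform mixture of the flows $(\nu_t,g_t)$ satisfies (9). It is $(z_k,n)$-anchored because $\nu_t^2=\nu_{t+1}^1$. It is then $(z_k,n')$-anchored for all $n'\le n$ as well. $\square$

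Let $\mathcal C(k,n)$ be the set of $(z_k,n)$-anchored flows that satisfy (9). These sets decrease with $n$ and are closed under mixtures. Choose one flow from each of them, and fix a probability measure $m$ on $\mathbf X$ that dominates all their first marginals.

The next lemma shows that, outside sets of small measure, the flows at level $k$ can be served by one policy.

**Lemma 4.4.** *For each $k$ there are flows $(\nu_n,\psi_n)\in\mathcal C(k,n)$ with $\nu_n^1\ll m$, a policy $\chi\in\Phi$, a finite measure $\sigma\ll m$ and Borel sets $E_n$ such that:*

*(a) $m(E_n)\to0$, and $\nu_n^1\le\sigma$ on $\mathbf X\setminus E_n$;*

*(b) $\nu_n(G_n)\to0$, where $G_n:=\{(x,y):x\notin E_n,\ q_{\psi_n}(x,y)>e^{1/k}q_\chi(x,y)\}$.*

*Proof.* Start from the chosen flows and let $p_n:=d\nu_n^1/dm$. Both $p_n(x)$ and $p_n(x)q_{\psi_n}(x,y)$ behave linearly under mixtures.

By [6, Lemma A1.1], any sequence $\{u_n\}$ of nonnegative measurable functions on a finite measure space has convex combinations $\tilde u_n\in\mathrm{conv}(u_n,u_{n+1},\dots)$ that converge a.e. in $[0,\infty]$. Apply this on the disjoint union of $(\mathbf X,m)$ and $(\mathbf X^2,m\otimes\bar Q)$. After passing to mixtures, we may assume that $p_n\to p$ a.e. and that $p_nq_{\psi_n}$ converges a.e. Both limits are integrable, by Fatou's lemma. Part (a) then holds with $E_n:=\{p_n>p+1\}$ and $d\sigma:=(p+1)\,dm$.

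Let $\chi$ be a cluster point of $\{\psi_n\}$ as in Remark 4.1(a). For $m$-a.e. $x$ with $p(x)>0$, the densities $q_{\psi_n}(x,\cdot)$ converge $\bar Q(\cdot|x)$-a.e. They are uniformly integrable by (7), so they converge in $L^1$. Along a subsequence depending on $x$, Assumption 3.1 gives $Q_{\psi_n}(B|x)\to Q_\chi(B|x)$ for all $B$. Hence the $L^1$ limit is $q_\chi(x,\cdot)$.

On $G_n$ we have $(1-e^{-1/k})q_{\psi_n}\le q_{\psi_n}-q_\chi$. Therefore

$$(1-e^{-1/k})\,(\nu_n^1\otimes Q_{\psi_n})(G_n)\le\int_{\mathbf X\setminus E_n}p_n(x)\,\|Q_{\psi_n}(\cdot|x)-Q_\chi(\cdot|x)\|\,m(dx).$$

The integrand is at most $2(p+1)$. It tends to zero a.e., both on $\{p>0\}$ and on $\{p=0\}$, so the integral tends to zero. Now (8) with $F=t\mathbf I_{G_n}$ gives $t\limsup\nu_n(G_n)\le c+1$ for every $t>0$. This proves (b). $\square$

**Proof of Theorem 3.3.** *Step 1: the pieces.* Put $c_l:=\log(2^l\,l!)$ and $\sigma_0:=m$. For $l=1,2,\dots$ we choose a Borel set $D_l$, a policy $\varphi_l\in\Phi$ and a finite measure $\sigma_l\ll m$ such that

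$$c_l\,\sigma_i(D_l)\le2^{-l}\qquad(0\le i<l).\tag{10}$$

Suppose first that $l=s$ is odd. Choose $k=k(s)\ge s$ so large that $c_s(c+1)/k\le1/s$ and that $D_s:=\mathbf X\setminus K_k$ satisfies (10). This is possible because $K_k\uparrow\mathbf X$. Let $\varphi_s$ and $\sigma_s$ be the policy $\chi$ and the measure $\sigma$ of Lemma 4.4 for this $k$.

Suppose next that $l=2^rs$ with $r\ge1$ and $s$ odd. Use the objects of Lemma 4.4 for $k(s)$. Choose $n\ge l$ so large that $c_l\nu_n(G_n)\le1/l$ and that $D_l:=E_n$ satisfies (10). This is possible because $m(E_n)\to0$ and $\sigma_i\ll m$. Put

$$\varphi_l:=\psi_n,\qquad\xi_l:=\nu_n,\qquad\sigma_l:=\nu_n^1,\qquad\Gamma_l:=G_n.$$

*Step 2: the policy.* Let $w_l:=l!$ on $D_l$ and $w_l:=2^{-l}$ off $D_l$. Put $Z:=\sum_lw_l$. By (10) with $i=0$ and the Borel–Cantelli lemma, $Z<\infty$ $m$-a.e. Define

$$\varphi_*(\cdot|x):=\frac1{Z(x)}\sum_lw_l(x)\varphi_l(\cdot|x)$$

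where $Z$ is finite, and $\varphi_*:=\varphi_1$ elsewhere.

Let $R_l:=\sum_{i>l}c_i\mathbf I_{D_i}$. By (10), $\sigma_l(R_l)\le2^{-l}$. Since $1+\sum_{1\le i<l}i!\le3(l-1)!$, we have

$$Z\le l!\,(1+3/l)\prod_{i>l}(1+i!\,\mathbf I_{D_i}).$$

It follows that, for every $l$ and $m\otimes\bar Q$-a.e.,

$$q_{\varphi_l}\le\frac Z{w_l}\,q_{\varphi_*},\qquad\log\frac Z{w_l}\le\frac3l+R_l+c_l\mathbf I_{\mathbf X\setminus D_l}.\tag{11}$$

*Step 3: entropy under $\varphi_*$.* Let $l$ be even, with odd part $s$, and let $k=k(s)$. We have $\xi_l\ll\xi_l^1\otimes Q_{\varphi_l}\ll\xi_l^1\otimes Q_{\varphi_*}\ll m\otimes\bar Q$, and

$$H(\xi_l,\varphi_*)=H(\xi_l,\varphi_l)+\int\log(q_{\varphi_l}/q_{\varphi_*})\,d\xi_l.$$

If $x\in D_l$ or $(x,y)\in\Gamma_l$, then by (11) the integrand is at most

$$3/l+R_l(x)+c_l\mathbf I_{\Gamma_l}(x,y).$$

These points contribute at most $3/l+2^{-l}+1/l\le5/s$.

At all other points $q_{\varphi_l}\le e^{1/k}q_{\varphi_s}$. By (11) for the index $s$, the integrand there is at most

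$$1/k+3/s+R_s(x)+c_s\mathbf I_{K_k}(x).$$

Now $\xi_l^1\le\sigma_s$ off $D_l$, and $\xi_l^1(K_k)\le(c+1)/k$ by (9). So these points contribute at most $1/k+3/s+2^{-s}+1/s\le6/s$. Adding (9), we obtain

$$H(\xi_l,\varphi_*)+k\,\xi_l^1(K_k)\le c+12/s.\tag{12}$$

*Step 4: conclusion.* Suppose that $\varphi_*$ satisfies (2). For all large odd $s$ and $k=k(s)$, we then have $Q_{\varphi_*}V\le\beta e^{k\mathbf I_{K_k}}V$. For $l=2^rs$ with $r\ge1$, the flow $(\xi_l,\varphi_*)$ is $(z_k,l)$-anchored. By Lemma 4.2 and (12),

$$-\log\beta\le c+12/s+\tfrac1l\log V(z_k).$$

Let first $r\to\infty$ and then $s\to\infty$. This gives $\beta\ge e^{-c}=\beta_*$. $\square$

## 5 Proof of Theorem 3.5

Part (b) implies (4), and hence (a). For the rest of this section let Assumption 3.4 hold. Then each $Q_\varphi$ is $\mu_\varphi$-irreducible and aperiodic, and $\mu_\varphi$ is its invariant probability measure.

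The first lemma is a version of the renewal argument for a single chain [22, 24]. We include the proof because we need a function that is finite everywhere.

**Lemma 5.1.** *If $\mu_\varphi(K)>0$, then $Q_\varphi V\le\beta e^{\theta\mathbf I_K}V$ for some weight $V$, some $\beta<1$ and some $\theta>0$.*

*Proof.* Let $M(x)$ be the supremum in Assumption 3.4. By [22, Theorem 5.2.2] there are $D\subset K$ with $\mu_\varphi(D)>0$, an integer $d\ge1$ and a nonzero measure $\eta$ such that, with $P:=Q_\varphi^d$, the kernel $R:=P-\mathbf I_D\otimes\eta$ is nonnegative. By restricting $\eta$, we may assume that it is carried by a set on which $M$ is bounded.

Let $G_x(z):=\sum z^nP^n(D|x)$, $G_\eta:=\int G_x\,\eta(dx)$ and $F_x(z):=\sum z^nR^n\mathbf I_D(x)$. The identity $P^n=R^n+\sum_{i<n}R^i\mathbf I_D\otimes\eta P^{n-1-i}$ gives, for $|z|<1$,

$$F_x(z)\cdot(1-z)(1+zG_\eta(z))=(1-z)G_x(z).$$

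The right side and the factor multiplying $F_x$ extend analytically to $|z|<\gamma_\varphi^{-d}$. At $z=1$ they equal $\mu_\varphi(D)$ and $\eta(\mathbf X)\mu_\varphi(D)$, respectively. The factor does not depend on $x$, and it is positive on $[0,r]$ for some $r\in(1,\gamma_\varphi^{-d})$.

The series $F_x$ has nonnegative coefficients, so by Pringsheim's theorem its radius of convergence exceeds $r$. The identity then gives $F_x(1)=1/\eta(\mathbf X)$ and $F_x(r)\le\text{const}\cdot(1+M(x))$.

Since $R^n1-R^{n+1}1=\eta(\mathbf X)R^n\mathbf I_D$, it follows that $R^n1=\eta(\mathbf X)\sum_{i\ge n}R^i\mathbf I_D$. Hence $V_0:=\sum r^nR^n1\le\text{const}\cdot(1+M)$ is a weight with $\eta(V_0)<\infty$. For large $\theta$,

$$PV_0\le V_0/r+\eta(V_0)\mathbf I_D\le r^{-1}e^{\theta\mathbf I_K}V_0.$$

Counting only the visits to $K$ at multiples of $d$, we get $E_x^\varphi e^{-\theta N_n(K)}\le r^{-\lfloor n/d\rfloor}V_0(x)$. Now take $\beta\in(r^{-1/d},1)$ and $V(x):=\sum_{n\ge0}\beta^{-n}E_x^\varphi e^{-\theta N_n(K)}$. $\square$

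Next we construct the sets to which Theorem 3.3 will be applied. Let $\lambda:=\mu_{\bar\varphi}$. Let $K_j$ be the set of states $x$ for which there is $n\in\{1,\dots,j\}$ such that

$$T^n\mathbf I_B(x)\le1/2\quad\text{whenever}\quad\lambda(B)<1/j.\tag{13}$$

**Lemma 5.2.** *The sets $K_j$ are Borel and increase to $\mathbf X$.*

*Proof.* We have $|T^n\mathbf I_B-T^n\mathbf I_{B'}|\le T^n\mathbf I_{B\triangle B'}$. By (7) and approximation in the measure $\lambda+\bar Q^n(\cdot|x)$, it is enough to test (13) on a countable generating algebra. So $K_j$ is Borel, and clearly $K_j\subset K_{j+1}$.

Let $\lambda(N)=0$. As $\lambda$ is $\bar Q$-invariant, for $\lambda$-a.e. $x$ we have $T^n\mathbf I_N(x)=0$ for all $n$. Letting $n\to\infty$ in $Q^n_\varphi(N|x)$ at such a point shows that $\mu_\varphi\ll\lambda$ for every $\varphi$. The function $u:=\limsup T^n\mathbf I_N$ vanishes $\lambda$-a.e., and $u\le Tu$ by (6). If $g$ is greedy for $u$, then $u\le Q_g^nu\to\mu_g(u)=0$. Thus $T^n\mathbf I_N\to0$ everywhere.

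Fix $x$, and let $N$ be a $\lambda$-null set that carries the singular parts of all the measures $\bar Q^n(\cdot|x)$. Choose $n\ge1$ with $T^n\mathbf I_N(x)\le1/4$. By (7), $T^n\mathbf I_{B\setminus N}(x)\le1/4$ when $\lambda(B)$ is small enough. Hence $x\in K_j$ for large $j$. $\square$

**Lemma 5.3.** *If $w$ is tempered, then $\sup_n\alpha^nT^nw(x)<\infty$ for all $x$ and all $\alpha\in(0,1)$.*

*Proof.* Otherwise there are policies $\pi_i$ with $\sum_n\alpha^nE_x^{\pi_i}w(x_n)\ge2^i$. Let

$$\xi:=\sum_{i\ge1}2^{-i}\sum_n\alpha^nP_x^{\pi_i}((x_n,a_n)\in\cdot).$$

Disintegrate this finite measure as $\hat\xi(dy)\varphi(da|y)$ with $\varphi\in\Phi$. Then $\hat\xi=\delta_x+\alpha\hat\xi Q_\varphi$, so $\hat\xi=\sum_n\alpha^nQ_\varphi^n(\cdot|x)$. But $\hat\xi(w)=\infty$, a contradiction. $\square$

**Proof of Theorem 3.5.** Fix a tempered weight $w$ (for instance $w\equiv1$) and $p\in(0,1)$. Put $s:=\sqrt p$.

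*Step 1: a common drift with small growth on $K$.* By Lemmas 5.1 and 5.2, $\beta(\varphi)<1$ for all $\varphi\in\Phi$. Theorem 3.3 gives a set $K=K_j$, a weight $V_0$ and constants $\beta_0<1$, $\theta_0>0$ with $TV_0\le\beta_0e^{\theta_0\mathbf I_K}V_0$. Hence

$$E_x^\pi e^{-\theta_0N_n(K)}\le\beta_0^nV_0(x)\qquad\forall\pi\in\Pi.$$

Choose $\theta\in(0,(1-s)\theta_0]$ with $e^{j\theta}2^{s-1}<1$, and let $S:=e^{-\theta\mathbf I_K}T$. By (5) and the inequalities of Hölder and Jensen,

$$S^n(w^s)\le(T^nw)^s(\beta_0^nV_0)^{\theta/\theta_0}.$$

Take $\beta_1\in(\beta_0^{\theta/\theta_0},1)$. By Lemma 5.3, $U:=\sum_{n\ge0}\beta_1^{-n}S^n(w^s)$ is a weight. It satisfies

$$U\ge w^s,\qquad TU\le\beta_1e^{\theta\mathbf I_K}U.\tag{14}$$

*Step 2: an additive drift.* The function $U$ may be unbounded on $K$, so we pass to $V:=U^s\ge w^p$. Jensen's inequality gives $TV\le\beta_1^se^{\theta\mathbf I_K}V$. Choose $L\ge1$ such that $B:=\{U>L\}$ has $\lambda(B)<1/j$. For $x\in K$ and $n$ as in (13), Hölder's inequality gives

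$$T^nV(x)\le L+(T^nU(x))^s(T^n\mathbf I_B(x))^{1-s}\le L+e^{j\theta}2^{s-1}V(x).$$

Let $\kappa:=\max(\beta_1^s,e^{j\theta}2^{s-1})<1$. Then every state $x$ has an $n(x)\in\{1,\dots,j\}$ with

$$T^{n(x)}V(x)\le\kappa V(x)+L.$$

This is a state-dependent drift condition of the kind studied in [23]. With $c_0:=e^{j\theta}/\kappa$, it implies

$$T^nV\le c_0\kappa^{n/j}V+c_0L\sum_{i=1}^n\kappa^{i/j-1}.$$

For $n\le j$ this follows from $TV\le e^\theta V$. For $n>j$ it follows by induction from $T^nV(x)=T^{n(x)}(T^{n-n(x)}V)(x)$.

Thus $T^NV\le V/2+d$ for some $N\ge1$ and $d<\infty$. Put $\beta_2:=2^{-1/N}$ and $W:=\sum_{i<N}\beta_2^{-i}T^iV$. Then $V\le W\le\text{const}\cdot V$, and

$$TW\le\beta_2(W-V+2T^NV)\le\beta_2W+2d.$$

So (3) holds with any $\beta\in(\beta_2,1)$, with $b:=2d$ and $K_*:=\{W\le b/(\beta-\beta_2)\}$.

*Step 3: continuity and petiteness.* We have $T(W^{1/s})\le\text{const}\cdot TU<\infty$. Hence $Q(\min(W,L'))(x,a)\to QW(x,a)$ uniformly in $a$ as $L'\to\infty$, and $QW(x,\cdot)$ is continuous.

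Fix $\varphi\in\Phi$. By (14), $P_x^\varphi(N_n(K)=0)\le\beta_1^nU(x)$. Since $U$ is bounded on $K_*$, there is an $n$ for which this probability is at most $1/2$ on $K_*$. The space $\mathbf X$ is an increasing union of $Q_\varphi$-petite sets [22, Proposition 5.5.5], so some petite set $G$ has $\lambda(\mathbf X\setminus G)<1/j$. By (13) and the strong Markov property, the chain started in $K_*$ visits $G$ at one of the times $1,\dots,n+j$ with probability at least $1/4$. Therefore $K_*$ is petite [22, Proposition 5.5.4]. $\square$

## 6 Proofs of Theorems 3.7 and 3.8

In this section $W$ is any admissible weight, with $0<\beta<1$ and $b\ge1$. Put $b':=b/(1-\beta)$. Then $T^nW\le\beta^nW+b'$, and $\mu_\varphi(W)\le b'$ whenever $\varphi$ satisfies (4).

**Lemma 6.1.** *Let $v\in B_W$.*

*(a) If $v\le Tv$, then $v$ attains a finite maximum, equal to $\mu_g(v)$ for some $g\in\mathbf F$.*

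*(b) If $\min_aQv\le v\le\max_aQv$, then $v$ is constant.*

*Proof.* If $g$ is greedy for $v$, then $v\le Q_g^nv\to\mu_g(v)$. So $v=\mu_g(v)$ $\mu_g$-a.e., which gives (a). The set where $v$ is maximal is absorbing for $g$. In case (b), the set where $v$ is minimal is likewise nonempty and absorbing for some $g'\in\mathbf F$. If the two sets were disjoint, the policy equal to $g$ on the first and to $g'$ elsewhere would violate (4). $\square$

The next estimate takes the place of uniform ergodicity.

**Lemma 6.2.** *There are a probability measure $\zeta$ and a number $\delta>0$ such that every nonnegative $u\in B_W$ satisfies*

$$\delta\|u\|_W\le\|(u-Tu)^+\|_W+\zeta(u/W).\tag{15}$$

*In particular, if $v_k\ge0$ is bounded in $B_W$, $v_k\to0$ pointwise and $v_k\le Tv_k+o(1)W$, then $\|v_k\|_W\to0$.*

*Proof.* Suppose that no such pair $(\zeta,\delta)$ exists. We claim that, given $n\ge1$, $\varepsilon>0$ and a probability measure $\zeta$, there are a state $z$, a policy $g\in\mathbf F$ and a Borel set $E$ with

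$$\zeta(E)\le\varepsilon,\quad W(z)\le8b'(n+1)(1+bn),\quad P_z^g(x_0,\dots,x_n\in E)\ge1/2.\tag{16}$$

Put $\eta:=1/[4(n+1)(1+bn)]$. Choose $t$ with $\beta^t\le\eta/4$, and let

$$\delta:=\eta\min\{\varepsilon,\ 1-\beta,\ 1/[4t(1+b')]\}.$$

As (15) fails, there is $u\ge0$ with $\|u\|_W=1$, $u\le Tu+\delta W$ and $\zeta(u/W)\le\delta$. Let $g$ be greedy for $u$. Iterating $t$ times gives $u\le\eta W/2+b'$. So $v:=u-\eta W$ satisfies

$$v\le b'-\eta W/2,\qquad v\le Q_gv+\eta b,\qquad\bar v:=\sup v\ge1-\eta\ge3/4.$$

Choose $z$ with $v(z)>\bar v-\eta$, and let $E:=\{v>1/4\}$. Then $W(z)\le2b'/\eta$, since $v(z)>0$. Also $\zeta(E)\le\delta/\eta$, since $u/W>\eta$ on $E$. For $i\le n$ we have $E_z^g[\bar v-v(x_i)]\le\eta(1+bn)$, whence $P_z^g(x_i\notin E)\le2\eta(1+bn)$. Summing over $i$ proves (16).

Use the claim to choose $(z_n,g_n,E_n)$ successively, in such a way that

$$\sum_{i<n}\sum_{t\le i}Q_{g_i}^t(E_n|z_i)\le2^{-n-1}.$$

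The sets $G_n:=E_n\setminus\bigcup_{l>n}E_l$ are disjoint, and $P_{z_n}^{g_n}(x_0,\dots,x_n\in G_n)\ge1/4$. Let $f\in\mathbf F$ agree with $g_n$ on $G_n$ for every $n$. Then

$$1/4\le Q_f^n(G_n|z_n)\le\mu_f(G_n)+M_f\gamma_f^nW(z_n)\to0,$$

a contradiction. The last assertion follows from (15) by dominated convergence. $\square$

**Proof of Theorem 3.7.** We work in complex $B_W$. For $\varphi$ satisfying (4), let $P_\varphi u:=Q_\varphi u-\mu_\varphi(u)$. These operators are uniformly bounded, each has spectral radius less than one, and $P_\varphi^nu=Q_\varphi^nu-\mu_\varphi(u)$ for $n\ge1$.

It suffices to find $\varepsilon\in(0,1)$ such that $\|zu-P_\varphi u\|_W\ge\varepsilon\|u\|_W$ for all such $\varphi$, all $u$ and all $|z|\ge1$. Indeed, the resolvents then have norm at most $2/\varepsilon$ on $|z|\ge1-\varepsilon/2$, and Cauchy's formula gives $\|P_\varphi^n\|\le(2/\varepsilon)(1-\varepsilon/2)^n$.

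If there is no such $\varepsilon$, then $z_ku_k-P_{\varphi_k}u_k\to0$ in norm for some $\varphi_k$, $|z_k|\ge1$ and $\|u_k\|_W=1$. Integrating with respect to $\mu_{\varphi_k}$, we get

$$\mu_{\varphi_k}(u_k)\to0,\qquad\|z_ku_k-Q_{\varphi_k}u_k\|_W\to0.\tag{17}$$

We may take the dominating measure $m$ to be a probability. Along a subsequence, $z_k\to z$ and $u_k/W\to u/W$ in the weak-star topology of $L^\infty(m)$, with $u\in B_W$.

Fix $x$. By Scheffé's lemma and the continuity of $QW(x,\cdot)$, the densities of $Q(\cdot|x,a)$ multiplied by $W$ form a compact subset of $L^1(m)$. Hence $Qu_k(x,a)\to Qu(x,a)$ uniformly in $a$, and so

$$zu_k(x)-Q_{\varphi_k}u(x)\to0\qquad\forall x.\tag{18}$$

Let $\Gamma(x)$ be the convex hull of the compact set $\{Qu(x,a):a\in A(x)\}$. By (18) and Mazur's theorem, $zu(x)\in\Gamma(x)$ for $m$-a.e. $x$. Changing $u$ on a null set does not change $Qu$, so we may assume that this holds for every $x$.

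If $z=1$, then $u$ is constant, by Lemma 6.1(b) applied to its real and imaginary parts.

Suppose that $z\ne1$. Since $|u|\le|z||u|\le T|u|$, the function $|u|$ attains a maximum $d$. Assume $d>0$; then $|z|=1$. On $\{|u|=d\}$, let $f(x)$ maximize $\mathrm{Re}[\overline{zu(x)}\,Qu(x,a)]$. The maximum is at least $d^2$, which forces $u=zu(x)$ $Q_f(\cdot|x)$-a.s. Hence $Q_f^nu(x)=z^nu(x)$ on that set, contradicting (4). Thus $u=0$.

In both cases $u$ is a constant with $zu=u$. By (18), $v_k:=|u_k-u|\to0$ pointwise, and by (17), $v_k\le Tv_k+o(1)W$. Lemma 6.2 gives $\|u_k-u\|_W\to0$. Then $u=0$ by (17), contradicting $\|u_k\|_W=1$. $\square$

**Proof of Theorem 3.8(a).** The weight $W^{1/q}$ is admissible, by Jensen's inequality, Remark 4.1(c) and the bound $\|\mu\|_{W^{1/q}}\le\|\mu\|^{1-1/q}\|\mu\|_W^{1/q}$. So it is enough to treat $q=1$.

For $\alpha\in(0,1)$, the map $u\mapsto\min_a[C+\alpha Qu]$ is a contraction in the norm $\|\cdot\|_{W+d}$ when $d$ is large. Its fixed point $V_\alpha$ satisfies $(1-\alpha)|V_\alpha|\le r(W+b')$. Fix $f_0\in\mathbf F$, and put $h_\alpha:=V_\alpha-\mu_{f_0}(V_\alpha)$ and $\rho_\alpha:=(1-\alpha)\mu_{f_0}(V_\alpha)$. The numbers $\rho_\alpha$ are bounded, and

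$$\rho_\alpha+h_\alpha=\min_a[C+\alpha Qh_\alpha].\tag{19}$$

We first note that the family $\{\mu_f:f\in\mathbf F\}$ is dominated. Let $N$ be null for all the measures $\zeta\bar Q^t$, $t\ge0$. Then (15), applied to $u:=\frac1n\sum_{t<n}Q_f^t\mathbf I_N$, gives $\mu_f(N)=\mu_f(u)\le b'/(n\delta)$ for all $n$. By the Halmos–Savage lemma [13], some countable subfamily therefore has the same common null sets as the whole family.

Suppose that $\|h_{\alpha_k}\|_W\to\infty$ for some $\alpha_k\to1$, and let $u_k:=h_{\alpha_k}/\|h_{\alpha_k}\|_W$. By (19), $\|u_k-\min_aQu_k\|_W\to0$. For fixed $f\in\mathbf F$ we thus have $u_k\le Q_fu_k+o(1)W$. Iterate this $n$ times and use (4), letting first $k\to\infty$ and then $n\to\infty$. The result is

$$u_k\le\mu_f(u_k)+o(1)W.$$

Taking $f=f_0$ gives $\|u_k^+\|_W\to0$. Integrating with respect to $\mu_{f_0}$ gives $\liminf\mu_f(u_k)\ge0$ for every $f$. Hence $v_k:=u_k^-$ satisfies

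$$\|v_k\|_W\to1,\qquad v_k\le Tv_k+o(1)W,\qquad\mu_f(v_k)\to0\quad\forall f\in\mathbf F.$$

By a diagonal argument over the countable subfamily, a subsequence tends to zero $\mu_f$-a.e. for all $f$. Its upper limit $v$ satisfies $v\le Tv$ by (6), so $v=0$ by Lemma 6.1(a). This contradicts Lemma 6.2.

Thus $h_\alpha$ stays bounded in $B_W$ as $\alpha\to1$. Choose $\alpha_k\to1$ with $\rho_{\alpha_k}\to\rho_*$, and put $\mathcal Lu:=\min_a[C+Qu]-\rho_*$. The map $\mathcal L$ is monotone, and $|\mathcal Lu-\mathcal Lu'|\le T|u-u'|$. By (6) it therefore preserves pointwise limits of sequences bounded in $B_W$.

It follows from (19) that $\underline h:=\liminf h_{\alpha_k}$ and $\bar h:=\limsup h_{\alpha_k}$ satisfy $\mathcal L\underline h\le\underline h$ and $\bar h\le\mathcal L\bar h$. Hence $\bar h-\underline h\le T(\bar h-\underline h)$, and by Lemma 6.1(a), $\bar h-\underline h\le d$ for a constant $d$. The sequence $\mathcal L^n\underline h$ decreases and stays above $\bar h-d$. Its limit $h_*\in B_W$ is a fixed point of $\mathcal L$, and a measurable minimizer completes the triplet.

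Since $E_x^\pi W(x_n)$ is bounded in $n$, iterating (1) shows that $\rho_*$ is the optimal EAC and that canonical policies attain it. The difference of two solutions in $B_W$ is constant by Lemma 6.1(b). $\square$

**Proof of Theorem 3.8(b) and (c).** With (a) available, we can follow the martingale method of [17], which goes back to Mandl. Let $\Delta:=C+Qh_*-h_*-\rho_*\ge0$ and $Y_n:=\sum_{t<n}[h_*(x_{t+1})-Qh_*(x_t,a_t)]$. Under every policy $Y_n$ is a martingale, and

$$J_n^0-n\rho_*=Y_n+h_*(x_0)-h_*(x_n)+\sum_{t<n}\Delta(x_t,a_t).\tag{20}$$

Let $q>1$. Since $\sup_nE_x^\pi|h_*(x_n)|^q<\infty$, the Borel–Cantelli lemma gives $h_*(x_n)/n\to0$ a.s. The increments of $Y_n$ are bounded in $L^q$, so $Y_n/n\to0$ a.s. by the martingale strong law [12, Theorem 2.18]. This proves the lower bound in (b).

Each $f\in\mathbf F$ induces a positive Harris chain, by (4). So $J_n^0/n\to\mu_f(C_f)=J(f,x)$ a.s. from every $x$ [22, Theorem 17.1.7]. Both notions of optimality are thus equivalent to $\mu_f(C_f)=\rho_*$.

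Let $q\ge2$. The function $\Psi:=Q(h_*^2)-(Qh_*)^2$ is continuous in $a$ and bounded by a multiple of $W$. The sets $A^*(x):=\{a\in A(x):\Delta(x,a)=0\}$ are nonempty and compact, their graph is Borel, and $W$ is admissible for the model restricted to them. By (a), there are a constant $\sigma_*^2$, a function $V^*\in B_W$ and a canonical policy $f_*$ with

$$\sigma_*^2+V^*=\min_{a\in A^*(\cdot)}[\Psi+QV^*]=\Psi_{f_*}+Q_{f_*}V^*.\tag{21}$$

If $f\in\mathbf F_{eac}$, then $\Delta_f=0$ $\mu_f$-a.e. As $\Delta_f^2\in B_W$, (4) shows that $E_x^f\Delta_f^2(x_t)$ decays geometrically. By (20), $J_n^0-n\rho_*-Y_n$ is then bounded in $L^2$, and so

$$\sigma^2(f,x)=\lim_n\frac1nE_x^fY_n^2=\lim_n\frac1n\sum_{t<n}Q_f^t\Psi_f(x)=\mu_f(\Psi_f).$$

Since $f(x)\in A^*(x)$ $\mu_f$-a.e., integrating (21) gives $\mu_f(\Psi_f)\ge\sigma_*^2$, with equality for $f=f_*$. $\square$

## 7 Additional comments

We end with examples that mark the limits of the results.

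**Remark 7.1.** In Theorems 3.3 and 3.5, $\Phi$ cannot be replaced by $\mathbf F$. Nor can the geometric rate in Assumption 3.4 simply be dropped. The following model, in the spirit of [8], shows both.

Let $\mathbf X=\mathbb Z$. From $x<0$ the state moves to $x+1$. At $k\ge0$, action $0$ leads to $k+1$ or to $0$ with equal probabilities. At $k\ge1$ there is also an action $1$, which leads to $-(2^k-k)$.

Under any $f\in\mathbf F$, the time to reach $0$ from any state has tail $O(2^{-n})$. So each $f$ has the property in Assumption 3.4, and $\beta(f)\le1/2$ when the sets $K_j$ are finite. However, $\beta_*=1$. Indeed, a common function $V$ with rate $\beta<1$ would grow at most exponentially on the positive integers, while action $1$ forces $V(k)\ge\text{const}\cdot\beta^{-(2^k-k)}$.

Now let the cost be $1$ on $\{x\ge0\}$ and $0$ elsewhere. Consider a cycle from $0$ under a policy that first uses action $1$ at level $k$. The mean times spent at cost $1$ and at cost $0$ are $2-2^{-k}$ and $1-k2^{-k}$. If action $1$ is never used, they are $2$ and $0$. The cycle law under any $\varphi\in\Phi$ is a mixture of these laws. Hence every $\varphi\in\Phi$ is ergodic, with average cost greater than $2/3$, while the infimum is $2/3$. No stationary policy is optimal.

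**Remark 7.2.** Neither of the two extra conditions in Theorem 3.7 can be omitted. In both examples below every $\varphi\in\Phi$ is uniformly ergodic, so Corollary 3.9 applies. Yet the uniformity required in [17, Assumption 3.4] fails for *every* weight.

(a) *Densities without $L^1$-continuity.* Let $\mathbf X=[0,1)$ with Lebesgue measure $m$, and let $\mathbf A=\{0\}\cup\{\pm1/k:k\ge2\}$. Action $0$ has density $1$. Action $\pm1/k$ has density $1\pm(1-1/k)r_k(y)$, where $r_k$ is the $k$th Rademacher function. Assumption 3.1 holds because $r_k\to0$ weakly.

For each $\varphi$ there is a function $s>0$ with $s(x)m\le Q_\varphi(\cdot|x)\le2m$. If $m(s<\varepsilon)\le1/4$, then $Q_\varphi^2\ge\varepsilon m/2$, which is Doeblin's condition. But the policy $f_k(x):=r_k(x)/k$ satisfies $Q_{f_k}r_k=(1-1/k)r_k$, which excludes uniform constants.

(b) *Two actions, without densities.* Let $\mathbb T=\mathbb R/\mathbb Z$, let $\omega$ be irrational, and let $\mathbf X=\{o,o'\}\cup(\mathbb T\times\{0,1,2,3\})$ and $\mathbf A=\{0,1\}$. From $o$ the chain moves with equal probabilities to $o'$, $(z,0)$ or $(z,1)$, with $z$ uniform. It moves from $o'$ to $o$, and from $(z,0)$ to $(z,2)$. At $(z,1)$ and $(z,2)$, action $a$ leads to $(z+a\omega,3)$. At $(z,3)$, action $0$ leads to $o$ and action $1$ to $o'$.

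The return time to $o$ is at most $5$, and it equals $2$ with probability $1/3$. Let $p(z)$ be the probability of action $1$ at $(z,3)$. If the return time were a.s. even, then $\{p(z),p(z+\omega)\}=\{0,1\}$ for a.e. $z$. This is impossible, because rotation by $2\omega$ is ergodic; it is the familiar obstruction to a measurable two-coloring of a rotation. So every $\varphi\in\Phi$ is aperiodic and uniformly ergodic.

On the other hand, coloring the levels of a tall Rokhlin tower alternately gives $f\in\mathbf F$ whose return time is odd with probability at most any prescribed $\varepsilon$. Then $Q_f^n(\{o\}|o)\le n\varepsilon$ for odd $n$, while $\mu_f(\{o\})\ge1/5$. Again there are no uniform constants.

**Remark 7.3.** Assumption 3.4 does not imply the common irreducibility condition in [17, Remark 4.1]. Take $\mathbf X=\mathbf A=\{1,2,3\}$, and let $Q(\cdot|x,a)$ be uniform on $\mathbf X\setminus\{a\}$. Any two rows overlap, so all stationary policies are uniformly ergodic. But the constant policy $a$ never enters the state $a$.

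Finally, Theorems 3.5 and 3.7 are existence results. They give no numerical values for $M$ and $\gamma$, and for that purpose explicit drift and minorization conditions such as those in [11] remain useful.
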